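# Multiclass Probabilities Are Parametric When Their Weighted Bayes Boundaries Cross and Lie in a Tame Analytic Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Class probabilities can be recovered from hard classifiers trained under many class weights, and such methods are regarded as model-free. We ask which probability functions are compatible with their premise that the family of classifiers contains every weighted Bayes rule. With two classes, even linear classifiers allow an arbitrary monotone link. A third class changes the answer.

Let the classifiers have $q$ real parameters, be analytic in the input, and be definable in $\mathbb R_{\rm an,exp}$. This covers polynomial kernels, Gaussian kernel expansions of bounded size, and tanh networks of fixed architecture. Suppose that the family represents every weighted pairwise Bayes rule exactly. Suppose also that the boundaries cross throughout a connected region, as they do when the probability map is $C^1$ with rank at least two. We prove that, on each compact subset of the region, the $K$ probabilities belong to one of countably many fixed models, each with at most $3(K-2)q^2$ parameters. No smoothness of the probabilities is assumed. For each such problem, a single estimator has asymptotic squared error $O(Kq^2\log n/n)$ under any input distribution on the compact set.

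The order $q^2$ of the dimension bound cannot be improved. With two classes, or with infinitely differentiable classifiers in place of analytic ones, there are families for which no estimator beats $n^{-2/3}$ by more than logarithmic factors.

**Key Words and Phrases:** border weight, Fisher consistency, multicategory classification, o-minimality, probability estimation, web geometry.

## 1 Introduction

A basic question in classification is how much can be learned about class probabilities from decision boundaries alone. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ lies in a connected open set $\Omega\subset\mathbb R^d$ and $Y\in\{1,\dots,K\}$. The target is $p=(p_1,\dots,p_K)$, where $p_k(x)=P(Y=k\mid X=x)$ is assumed positive. If errors on class $k$ cost $\pi_k$, the Bayes rule is $\operatorname{argmax}_k\pi_kp_k(x)$. These rules, taken over all weights $\pi$, determine $p$.

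Langford and Zadrozny (2005) and Wang, Shen and Liu (2008) turned this observation into estimators for $K=2$. Wu, Zhang and Liu (2010) treated general $K$ through the *border weight*, at which all classes tie. Wang, Zhang and Wu (2019) and Zeng and Zhang (2022) reduced the computation by solving binary subproblems. The attraction of these methods is that one specifies a family of classifiers but no model for $p$. For two classes this is a real gain, because a monotone transformation of $p_1$ leaves the collection of boundaries unchanged.

In this paper we show that the gain largely disappears with three or more classes. The log-odds $u_{ij}=\log(p_i/p_j)$ satisfy
$$u_{ij}+u_{jk}=u_{ik},$$
so wherever two boundaries of a triple meet, a prescribed third one passes. For a tame analytic family with $q$ parameters, we show that these incidences leave at most $3(K-2)q^2$ degrees of freedom in $p$ on a connected region where boundaries cross. Assuming that all weighted Bayes rules lie exactly in such a family is therefore a parametric assumption on that region. In return, $p$ can be estimated on its compact subsets at the parametric rate, up to one logarithm.

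The closest earlier work is in web geometry. In the plane, the level curves of $u_{12},u_{23},u_{13}$ form a hexagonal web. Graf and Sauer (1924) proved that a hexagonal web of straight lines consists of the tangents to an algebraic curve of class three. This settles the local problem for three classes and linear boundaries in the plane. Blaschke and Bol (1938) posed the corresponding problem for circles; see Agafonov (2023). Those studies use the geometry of one particular family of curves. Our result applies to every tame analytic family in every dimension, and it bounds the dimension of the solutions without listing them.

The proof draws on three earlier ideas. Propagation along a triangular grid underlies the Graf–Sauer theorem and is also used by Green and Tao (2013). Passing from a functional equation to a differential equation is a classical regularity method (Járai, 2005). Our dimension count follows the leading-term proof of Bol's bound on the rank of a web (Pereira and Pirio, 2015).

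Section 2 introduces the assumptions. Section 3 states the structure theorem and gives the estimator. Section 4 presents examples showing what cannot be improved, and Section 5 concludes. All proofs are in the appendix.

## 2 Weighted Classification and Realizability

### 2.1 Tame Families of Classifiers

A classifier is a vector $f=(f_1,\dots,f_K)$ of functions on $\Omega$ and predicts $\operatorname{argmax}_kf_k(x)$. We call a set or function *definable* if it is definable in $\mathbb R_{\rm an,exp}$. This means that it is described by a first-order formula involving real constants, arithmetic, inequalities, the exponential function, and analytic functions restricted to compact boxes.

**Definition 1.** A family $\mathcal F=\{f(\cdot;\theta):\theta\in\Theta\}$, with $\Theta\subset\mathbb R^q$ and $q\ge1$, is *tame* if $(x,\theta)\mapsto f(x;\theta)$ is definable on $\Omega\times\Theta$ and each $f(\cdot;\theta)$ is real analytic on $\Omega$.

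On $\mathbb R^d$ or on a box, examples include polynomials of bounded degree and Gaussian kernel expansions with a bounded number of free centers. So are networks of fixed architecture with sigmoid, tanh or softplus units. The parameters need not be bounded or identifiable.

**Definition 2.** The function $p$ is *realizable* in $\mathcal F$ if, for all $i\ne j$ and $t\in\mathbb R$, some $\theta$ satisfies
$$\operatorname{sign}\{f_i(x;\theta)-f_j(x;\theta)\}=\operatorname{sign}\{u_{ij}(x)-t\}\quad\text{for all }x\in\Omega,\tag{1}$$
where $\operatorname{sign}0=0$. It is *fully realizable* if, for every $\pi$ in the closed probability simplex, some $\theta$ makes the sets $\operatorname{argmax}_kf_k(x;\theta)$ and $\operatorname{argmax}_k\pi_kp_k(x)$ equal for all $x$.

Full realizability asks that the identity defining weighted Fisher consistency in Wu, Zhang and Liu (2010) be attainable within $\mathcal F$. It implies (1): take $\pi$ supported on $\{i,j\}$ with $\pi_j/\pi_i=e^t$. Our positive results assume only (1), and Examples 1–3 are fully realizable. Note that (1) makes $\{u_{ij}>t\}$ and $\{u_{ij}<t\}$ open, so $p$ is continuous.

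**Remark 1.** In regular cases, (1) follows from optimality in risk. Suppose that $X$ has a positive density on $\Omega$, that $u_{ij}$ is $C^1$ with nonzero gradient, and that $f$ attains the Bayes risk for the weight just described. Then $g=f_i-f_j$ is nonnegative on $\{u_{ij}>t\}$ and nonpositive on $\{u_{ij}<t\}$, so it vanishes on $\{u_{ij}=t\}$. Any other zero is a local extremum of $g$. Hence (1) holds if $\nabla g\neq0$ on the zero set of $g$.

### 2.2 Binary and Multiclass Boundaries

When $K=2$, replacing $u_{12}$ by $G(u_{12})$ preserves realizability for every increasing bijection $G$ of $\mathbb R$. Similar freedom can remain for larger $K$ when all the log-odds depend on a single index. The next definition excludes that situation.

**Definition 3.** A triple of classes $\{i,j,k\}$ *crosses* at $x_0$ if there are linear coordinates $x=(\xi,w)\in\mathbb R^2\times\mathbb R^{d-2}$ and an open box around $x_0$ in which $\xi\mapsto(u_{ij},u_{jk})(\xi,w)$ is injective for each $w$. We call $x_0$ a *crossing point* if the triples that cross there form a connected hypergraph on all $K$ classes.

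Crossing points form an open set, and they require $K\ge3$ and $d\ge2$. Call $x_0$ an *index point* if, near $x_0$, the vector $p$ is a function of a single $u_{ij}$.

**Proposition 1.**

*(a) If $p$ is $C^1$ near $x_0$ and its Jacobian at $x_0$ has rank at least two, then $x_0$ is a crossing point.*

*(b) If $p$ is realizable in a tame family, then the crossing points and the index points together form a dense open subset of $\Omega$.*

Thus, outside a nowhere dense set, the only alternative to crossing is a locally one-dimensional problem.

## 3 Main Results

Throughout this section, $K\geq3$, $\mathcal F$ is a tame family with $q$ parameters, and
$$D=3(K-2)q^2 .$$

### 3.1 Parametric Structure

A *model with $m$ parameters* is a family $\{p^\tau:\tau\in T\}$, $T\subset\mathbb R^m$, of maps from $\mathbb R^d$ to the probability simplex such that $(x,\tau)\mapsto p^\tau(x)$ is definable. Definability rules out space-filling parametrizations, so $m$ is a true bound on dimension.

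**Theorem 1.** *There are models $\mathcal M_1,\mathcal M_2,\dots$, depending only on $\mathcal F$ and each having at most $D$ parameters, with the following property. If $p$ is realizable in $\mathcal F$ and $S$ is a compact subset of a connected open set of crossing points of $p$, then $p$ coincides on $S$ with a member of some $\mathcal M_j$.*

*In particular, $p$ is real analytic near Lebesgue-almost every crossing point.*

The mechanism is as follows. In a planar section, a bounded number of points on a boundary determine the arc through them. A finite hexagonal patch of intersection points therefore determines all the boundary arcs through it, and these determine other patches. This gives an addition formula for patches, and differentiating the formula gives an ordinary differential equation. Once $p$ is known to lie in a definable family, a linearization bounds the dimension of that family.

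One consequence is that finitely many border weights identify $p$.

**Corollary 1.** *Let $\mathcal P$ be the set of realizable $p$ for which every point of $\Omega$ is a crossing point. For Lebesgue-almost every choice of $2D+1$ points in $\Omega$, any two members of $\mathcal P$ that agree at these points are identical. Hence each $p\in\mathcal P$ is determined within $\mathcal P$ by $2D+1$ of its weighted Bayes rules, namely those at the border weights of these points.*

### 3.2 Estimation Scheme and Its Rate

Let $\nu=\lfloor n/2\rfloor$, and let $e_y$ be the $y$th unit vector. The following scheme applies empirical covering (Buescher and Kumar, 1996) to the models in Theorem 1.

1. For $j\le\nu$, group the members $h$ of $\mathcal M_j$ by their patterns $(\lfloor\nu h_k(X_i)\rfloor)_{i\le\nu,\,k\le K}$.
2. If $\mathcal M_j$ has at most $\nu^{3D}$ patterns, keep one member for each pattern. Also keep the constant function $(1/K,\dots,1/K)$.
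3. Let $\hat p_n$ minimize $\sum_{i=\nu+1}^{2\nu}\|e_{Y_i}-h(X_i)\|^2$ over the functions kept.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $p$ and $S$ as in Theorem 1 and every distribution $P_X$ on $S$,*
$$\limsup_{n\to\infty}\ \frac n{\log n}\,E\int\|\hat p_n-p\|^2\,dP_X\le C_0D .$$

The estimator depends on neither $p$ nor $S$. The sample size at which the bound takes effect may depend on both. We make no claim about computational efficiency.

## 4 Examples

### 4.1 Two Classes and Nonanalytic Classifiers

Put $\psi(t)=\exp\{-1/(t(1-t))\}$ on $(0,1)$ and $\psi=0$ elsewhere. Let $\phi(x)=\kappa\psi(x_1)\psi(x_2)$, with $\kappa>0$ small enough that $\|\nabla\phi\|\le1/4$. For each $j\ge1$ take $N_j=\lfloor2^j/(2j^2)\rfloor$ intervals of length $\delta_j=2^{-j}$. Place all of them in $[0,1]$ with disjoint interiors. To the interval $[c,c+\delta_j]$ attach a sign $\sigma_c\in\{-1,1\}$ and the bump
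$$\phi_c(x)=\frac{\delta_j}{j}\,\phi\Big(\frac{x-(c,c)}{\delta_j}\Big).$$
Define $u^\sigma(x)=x_1+\sum_c\sigma_c\phi_c(x)$ on $\mathbb R^2$.

**Example 1.** Let $K=2$, $d=1$ and $u_{12}(x)=u^\sigma(x,x)$, with $X$ uniform on $[0,1]$.

**Example 2.** Let $K=3$, $d=2$, $u_{12}=u^\sigma$ and $u_{23}(x)=x_2$, with $X$ uniform on the diagonal of $[0,1]^2$.

**Proposition 2.** *In Example 1, every $p^\sigma$ is fully realizable by linear classifiers. In Example 2, every $p^\sigma$ is $C^1$ with rank two and is fully realizable in one definable family of $C^\infty$ classifiers with eight parameters. In either example, for every sequence of estimators $\tilde p_n$ there is a fixed $\sigma$ with*
$$\limsup_{n\to\infty}\ n^{2/3}(\log n)^4\,E\int\|\tilde p_n-p^\sigma\|^2\,dP_X>0 .$$

So Theorem 2 needs both the third class and analyticity. Splitting one class of Example 1 into equal parts shows that the crossing assumption cannot be omitted either.

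### 4.2 The Number of Parameters

**Example 3.** Let $K=3$, $\Omega=(-1,1)^2$ and $r\ge1$. Let $\mathcal A$ be the set of polynomial maps $P:\mathbb R^2\to\mathbb R^2$ of degree at most $r$ with $\|P(y)-y\|<1/10$ and $\|P'(y)-I\|<1/10$ on $[-3,3]^2$. Each such map is injective on that square and has an analytic inverse on $\Omega$. Define $p^P$ by $(u_{12},u_{23})=P^{-1}$.

**Proposition 3.** *Every $p^P$ has rank two, and all are fully realizable in one tame family with $q=6r+8$. Any countable list of models that contains all $p^P$ on a fixed closed square in $\Omega$ includes a model with at least $q^2/36$ parameters.*

## 5 Conclusion

A tame family with $q$ parameters can represent all the weighted Bayes rules of an infinite-dimensional set of binary problems. With three or more classes and boundaries that cross on a connected region, it does so only for countably many families of dimension $O(Kq^2)$. The cause is the triangle formed by three pairwise comparisons. The conclusion therefore also applies to pairwise coupling. It does not apply to the baseline scheme of Zeng and Zhang (2022), whose $K-1$ comparisons contain no triangle.

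Our results concern exact representation by a fixed family. They place no restriction on a full reproducing kernel Hilbert space or on families that grow with $n$. A quantitative version for approximately represented Bayes rules is left open.

## Appendix

### Preliminaries

The structure $\mathbb R_{\rm an,exp}$ is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). We use the following consequences. For (F1)–(F4), see that paper and van den Dries (1998).

- **(F1)** The domain of a definable map splits into finitely many cells on which the map is analytic. Each cell is an analytic submanifold, definably homeomorphic to an open subset of some $\mathbb R^m$.
- **(F2)** The sets in a definable family have a bounded number of connected components.
- **(F3)** Definable families of nonempty sets have definable choice functions. Definable equivalence relations have definable sets of representatives.
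- **(F4)** Definable maps do not increase dimension. A definable set with base of dimension at most $m$ and fibers of dimension at most $k$ has dimension at most $m+k$. A definable subset of $\mathbb R^m$ without interior has dimension below $m$ and is null. A bounded definable set of dimension at most one has finite length.
- **(F5)** A definable family of sets with $m$ parameters has $O(N^m)$ traces on sets of $N$ points (Aschenbrenner et al., 2016).

We also use the following case of a theorem of Sullivan (1971).

- **(F6)** A real analytic set of dimension one has an even number of half-branches at each point.

Let $\mathcal G$ consist of all functions $f_i(\cdot;\theta)-f_j(\cdot;\theta)$, including the zero function. Write $Z(g)$ for the zero set of $g$. An *arc* is a set homeomorphic to an open interval that is relatively open in some $Z(g')\cap Z(g'')\cap L$, where $g',g''\in\mathcal G$ and $L$ is an affine subspace.

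**Lemma 1.** *There is an integer $M\geq2$ such that any $g\in\mathcal G$ with $M$ zeros on an arc vanishes on that arc.*

*Proof.* By (F2), choose $M$ larger than the number of isolated points of any set $Z(g)\cap Z(g')\cap Z(g'')\cap L$. If $g$ has $M$ zeros on an arc $\gamma$, then one of them is not isolated in $\gamma\cap Z(g)$.

Near such a zero, $\gamma\cap Z(g)$ is an analytic set of dimension one with either one or two half-branches. By (F6) it has two, so $g$ vanishes on a neighborhood of the point in $\gamma$. The non-isolated zeros thus form a nonempty open and closed subset of $\gamma$. ∎

**Charts.** Let $p$ be realizable, and let $\{i,j,k\}$ cross at $x_0$ in a box $Q\subset\Omega$. Put $u=u_{ij}-u_{ij}(x_0)$ and $v=u_{jk}-u_{jk}(x_0)$. By invariance of domain, $x\mapsto(u(x),v(x),w)$ is a homeomorphism of $Q$ onto an open set. Let $\chi(a,b,w)$ be its inverse, restricted to a box $(-\rho,\rho)^2\times W$ around the image of $x_0$.

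A *line* will mean a maximal segment of $(-\rho,\rho)^2$ on which $a$, $b$ or $a+b$ is constant. By (1), $\chi(\ell\times\{w\})$ is an arc for every line $\ell$ and every $w\in W$. The image of an open segment parallel to a $w$-axis is also an arc. Applying Lemma 1 one coordinate at a time gives the following spreading property.

> **(S)** Suppose that $g\in\mathcal G$ vanishes on $\chi(G_0\times G_1\times\dots\times G_{d-2})$, where $G_0$ lies on a line $\ell$ and every $G_l$ has at least $M$ points. Then $g$ vanishes on $\chi(\ell\times W)$.

When $d=2$, the variable $w$ is absent.

### Proof of Proposition 1

(a) The rank condition says that the $K$ vectors $\nabla\log p_k(x_0)$ are not on one affine line. So three of them form a triangle. Each remaining vector lies off at least one of the three lines containing its sides. The affinely independent triples therefore connect all classes, and each of them crosses by the inverse function theorem.

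(b) We start with a claim. Let $\varphi$ be continuous on a box. Suppose that on each segment parallel to a given axis, $\varphi$ is constant or takes every value fewer than $M$ times. Then $\varphi$ is constant on all these segments, or strictly monotone on all those of some sub-box.

To prove the claim, suppose that $\varphi$ is nonconstant on one segment, and hence on an open set of segments. On each of them it is injective on some subinterval. Otherwise, every subinterval would contain disjoint intervals $J,J'$ with $\varphi(J)\subset\varphi(J')$, found on the two sides of an interior extremum. Repeating this inside $J$ would produce a value taken $M$ times.

The segments on which $\varphi$ is weakly monotone over a given rational interval form a closed set. Baire's theorem gives an open set of nonconstant segments that share such an interval. Finite multiplicity makes the monotonicity strict, which proves the claim.

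If $p$ is constant, every point is an index point. Otherwise take a nonconstant $u_{ij}$. By (1) and analyticity, it is constant on no open set. By the claim, any open set contains a box on which $u_{ij}$ is strictly monotone in some coordinate, say $x_1$. Use $(u_{ij},x_2,\dots,x_d)$ as coordinates there. The coordinate segments for $x_l$, $l\ge2$, are arcs, so the claim applies to $u_{jk}$ along them. Thus, on a smaller open set, either $\{i,j,k\}$ crosses, with $\xi=(x_1,x_l)$, or $u_{jk}$ is a function of $u_{ij}$.

Run through all $k$, shrinking the open set each time. If no triple crosses, we obtain an index point. Otherwise suppose that $\{1,2,3\}$ crosses on the current open set, and consider each further class $k$ in turn. After shrinking, either $\{1,2,k\}$ or $\{1,3,k\}$ crosses, or $u_{1k}$ is both a function of $u_{12}$ and a function of $u_{13}$. In the last case $u_{1k}$ is locally constant, since $(u_{12},u_{13})$ is an open map. Then $\{k,2,3\}$ crosses. We obtain a crossing point. Both kinds of points form open sets by definition. ∎

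### Proof of Theorem 1

We need three further lemmas.

**Lemma 2 (unique continuation).** *Let $p$ and $\tilde p$ satisfy (1) on a connected open set $B\subset\Omega$ consisting of crossing points of $p$. If they agree on a nonempty open subset of $B$, they agree on $B$.*

*Proof.* Let $O$ be the interior of the set where they agree, and let $x_0\in B$ lie in its closure. Take a chart within $B$ for a triple that crosses at $x_0$. Let $\tilde u,\tilde v$ be the corresponding log-odds of $\tilde p$, shifted by the same constants as $u,v$.

Call the line $\ell=\{a=t\}$ *matched* if $\tilde u=t$ on $\chi(\ell\times W)$. Define matched lines in the other two directions using $\tilde v$ and $\tilde u+\tilde v$. Call a point $P$ of the square *matched* if $(\tilde u,\tilde v)=P$ on $\chi(\{P\}\times W)$. A point on two matched lines is matched. By (S) and condition (1) for $\tilde p$, a line that meets an open set of matched points is matched.

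The image of the chart meets $O$, so by (S) some open rectangle $A\times A'$ is matched. The lines with $a\in A$ and those with $a+b\in A+A'$ are then matched, and so are their intersection points. These points form an open set that meets every line $b=t$ with $t\in(A'+A-A)\cap(-\rho,\rho)$. Hence $A'$ can be extended by the length of $A$ at both ends, within $(-\rho,\rho)$.

Repeating this step, and then exchanging the roles of $A$ and $A'$, matches the whole square. Since the crossing triples connect all classes, $x_0\in O$. So $O$ is open and closed in $B$. ∎

For a set $\mathcal E$ of functions, call an object *$\mathcal E$-definable* if it is described by a first-order formula in $+,\times,<,\exp,f$ and the members of $\mathcal E$, with real parameters allowed.

**Lemma 3 (local definability).** *There is a countable set $\mathcal E$ of definable functions, depending only on $\mathcal F$, such that every realizable $p$ is $\mathcal E$-definable near each of its crossing points.*

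*Proof.* *Step 1: an addition formula.* For $A\subset\Omega$, put
$$\langle A\rangle=\bigcap\{Z(g):g\in\mathcal G,\ A\subset Z(g)\}.$$
Fix a chart and a value $w\in W$, and write $z(a,b)=\chi(a,b,w)$. The slice $\Sigma$ of $Q$ at $w$ is a parallelogram, which we encode by a vector $\zeta\in\mathbb R^{3d}$.

Let $A$ consist of $M$ points of $z(\ell)$, for a line $\ell$. By Lemma 1, $\langle A\rangle$ contains $z(\ell)$. By (1), it is contained in the corresponding level set of $u$, $v$ or $u+v$. Let $A'$ be a similar set for a line $\ell'$ of another direction that meets $\ell$ at $P$. Since $(u,v)$ is injective on $\Sigma$,
$$\Sigma\cap\langle A\rangle\cap\langle A'\rangle=\{z(P)\}.\tag{2}$$
Thus $z(P)$ is obtained from these $2M$ points and $\zeta$ by one fixed map, given by a first-order formula in $f$. We set this map equal to zero whenever the intersection is not a single point.

Choose $0<\delta<\rho/(2M)$ and define
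$$\Lambda=\{(l\delta,l'\delta):l,l'\in\mathbb Z,\ |l|,|l'|,|l+l'|\le M-1\},\qquad \Xi(P)=\big(z(P+\lambda)\big)_{\lambda\in\Lambda}$$
for $P\in(-\rho/2,\rho/2)^2$. Every line through a point of $P+\Lambda$ contains at least $M$ points of $P+\Lambda$. Suppose that $R$ shares one of the quantities $a,b,a+b$ with $P$ and another with $P'$. Applying (2) to each $R+\lambda$ then computes $\Xi(R)$ from $\Xi(P)$ and $\Xi(P')$. We do this three times:

- $\Xi(t,s-t)$ is computed from $\Xi(t,0)$ and $\Xi(s,0)$;
- $\Xi(r,s-t)$ is computed from $\Xi(r,0)$ and $\Xi(t,s-t)$;
- $\Xi(r+s-t,0)$ is computed from $\Xi(r,s-t)$ and $\Xi(t,0)$.

Put $\Gamma(s)=\Xi(s,0)$ and $I=(-\rho/20,\rho/20)$. We have obtained a definable map $\Phi$, depending only on $\mathcal F$ and given by a formula in $f$, such that
$$\Gamma(r+s-t)=\Phi\big(\Gamma(r),\Gamma(s),\Gamma(t);\zeta\big),\qquad r,s,t\in3I.\tag{3}$$

*Step 2: the set $\mathcal E$.* By (F1), the domain of $\Phi$ is a countable union of compact sets $C_m$, on each of which $\Phi$ agrees with a map $\Phi_m$ that is analytic on a neighborhood of $C_m$. For each pair $m,m'$, consider the vector field
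$$V_{m,m'}(y;\beta,\zeta)=\partial_2\Phi_m\big(\Phi_{m'}(y,\beta_2,\beta_1;\zeta),\beta_1,\beta_2;\zeta\big)\,\beta_3$$
on the open set where it is defined. Here $\partial_2$ is the derivative in the second vector argument. The flow of this field is analytic, jointly in time, the initial value and $(\beta,\zeta)$, on an open domain. Let $\mathcal E$ consist of the restrictions of these flows to closed rational boxes in their domains.

*Step 3: a differential equation.* Each curve $s\mapsto z((s,0)+\lambda)$ is continuous and injective, and lies in a level set of $v$ within $\Sigma$. That level set is bounded and is definable by (1). It has no interior in $\Sigma$, because $(u,v)$ is continuous and injective there. By (F4), the curve has finite length. Hence $\Gamma$ has bounded variation and is differentiable almost everywhere.

By Baire's theorem, there are an index $m$ and an open box $I_1\times I_2\times I_3\subset I^3$ on which the argument of $\Phi$ in (3) stays in $C_m$. Choose $s_0\in I_2$ at which $\Gamma$ is differentiable. Choose $t_0\in I_3$, and put $e=s_0-t_0$. By (3), $\Gamma$ is differentiable at $r+e$ for every $r\in I_1$, and
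$$\Gamma'(r+e)=\partial_2\Phi_m\big(\Gamma(r),\Gamma(s_0),\Gamma(t_0);\zeta\big)\,\Gamma'(s_0).$$
Equation (3) also gives $\Gamma(r)=\Phi(\Gamma(r+e),\Gamma(t_0),\Gamma(s_0);\zeta)$. By Baire's theorem again, $\Phi$ may be replaced here by some $\Phi_{m'}$ for all $r$ in a subinterval of $I_1$. So, near some $s_1\in3I$,
$$\Gamma'=V_{m,m'}(\Gamma;\beta,\zeta),\qquad\beta=\big(\Gamma(s_0),\Gamma(t_0),\Gamma'(s_0)\big).$$
By uniqueness of solutions, $\Gamma$ is $\mathcal E$-definable near $s_1$. The identity $\Gamma(t)=\Phi(\Gamma(s_1+t),\Gamma(0),\Gamma(s_1);\zeta)$ makes it $\mathcal E$-definable near $0$. The first two computations of Step 1, with $t=0$, then make $z$ $\mathcal E$-definable near $(0,0)$.

*Step 4: from slices to a neighborhood.* Choose a product grid $G\subset W$ with $M$ values in each coordinate. Apply Step 3 to its finitely many slices. This gives $\varepsilon>0$ such that $\chi$ is $\mathcal E$-definable on $(-\varepsilon,\varepsilon)^2\times G$. By (S) and (1), for $x$ near $x_0$ and $|a|<\varepsilon$,
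$$u(x)=a\iff x\in\big\langle\chi(\{a\}\times(-\varepsilon,\varepsilon)\times G)\big\rangle .$$
The right side is a first-order condition, so $u$ is $\mathcal E$-definable near $x_0$. The same holds for $v$. The crossing triples connect all classes, so their log-odds determine $p$. ∎

**Lemma 4 (dimension count).** *Let $\mathcal V$ be a finite-dimensional space of pairs $(U,V)$ of analytic functions of $(a,b,w)$ on a box. Suppose that for each $t$, each of the following spaces has dimension at most $q$: the restrictions of $U$ to $\{a=t\}$, the restrictions of $V$ to $\{b=t\}$, and the restrictions of $U+V$ to $\{a+b=t\}$. Then $\dim\mathcal V\le3q^2$.*

*Proof.* Center the box at $w=0$ and enumerate the monomials $w^\mu$. Let $U_\mu(a,b)$ and $V_\mu(a,b)$ be the Taylor coefficients in $w$. Let $\mathcal V_\mu$ be the space of pairs $(U_\mu,V_\mu)$ arising from members of $\mathcal V$ whose earlier coefficients all vanish. Then $\dim\mathcal V=\sum_\mu\dim\mathcal V_\mu$, and only finitely many terms are nonzero.

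Fix $\mu$, and collect the first components of a basis of $\mathcal V_\mu$ into a vector function $F$. Let $r_{1\mu}$ be the least $r\geq0$ such that $F,\partial_bF,\dots,\partial_b^rF$ are linearly dependent everywhere. On a dense open set, the first $r_{1\mu}$ of these vectors are independent. There, the first component of every member of $\mathcal V_\mu$ satisfies a common monic linear differential equation in $\partial_b$, of order $r_{1\mu}$ and with analytic coefficients. Define $r_{2\mu}$ in the same way from the second components and $\partial_a$. Define $r_{3\mu}$ from their sums with the first components and $\partial_a-\partial_b$.

Choose a point $(a_0,b_0)$ in all these dense open sets. On $\{a=a_0\}$, the first components of $\mathcal V_\mu$ span at least $r_{1\mu}$ dimensions. Lift independent elements to $\mathcal V$ for every $\mu$. Their restrictions $U(a_0,\cdot,\cdot)$ are jointly independent, since their Taylor coefficients in $w$ are triangular. Thus $\sum_\mu r_{1\mu}\le q$. In the same way, $\sum_\mu r_{2\mu}\le q$ and $\sum_\mu r_{3\mu}\le q$.

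Fix $\mu$ again and write $r_l=r_{l\mu}$. Filter $\mathcal V_\mu$ by order of vanishing at $(a_0,b_0)$. The lowest-degree homogeneous term $(U^\circ,V^\circ)$ of any member satisfies
$$\partial_b^{r_1}U^\circ=0,\qquad\partial_a^{r_2}V^\circ=0,\qquad(\partial_a-\partial_b)^{r_3}(U^\circ+V^\circ)=0.\tag{4}$$
So $\dim\mathcal V_\mu$ is at most the dimension of the space of polynomial solutions of (4).

For any solution, $V^\circ$ is annihilated by $\partial_a^{r_2}$ and by $\partial_b^{r_1}(\partial_a-\partial_b)^{r_3}$. Up to sign, the second operator is monic of degree $r_1+r_3$ in $\partial_b$. Hence $V^\circ$ is determined by its derivatives $\partial_a^l\partial_b^{l'}V^\circ$ at one point, with $l<r_2$ and $l'<r_1+r_3$. The solutions with $V^\circ=0$ form a space of dimension $r_1r_3$. Therefore
$$\dim\mathcal V\le\sum_\mu(r_{1\mu}r_{2\mu}+r_{2\mu}r_{3\mu}+r_{1\mu}r_{3\mu})\le3q^2.\qquad∎$$

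**Completion of the proof.** *Step 1: the models.* There are countably many connected sets $B$ that are finite unions of bounded open rational boxes and satisfy $\bar B\subset\Omega$. Given $p$ and $S$, we can choose such a $B\supset S$ whose closure consists of crossing points. By Lemma 3 and compactness, $p|_B$ is $\mathcal E$-definable. Its graph is thus a fiber of the set defined by one of countably many formulas, with the real parameters regarded as variables.

For each $B$ and each formula, retain the parameter values whose fiber is the graph of a positive probability function that is realizable on $B$ and has only crossing points there. These conditions are first-order. By (F3), keep one parameter value for each function. By (F1), split the result into finitely many families $\{p^\tau:\tau\in T\}$, where $T\subset\mathbb R^m$ is open and $\tau\mapsto p^\tau$ is injective. Extend the functions by $(1/K,\dots,1/K)$ outside $B$. These are the models. It remains to prove that $m\le D$, and we may assume $m\geq1$.

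*Step 2: a regular box.* By (F3), choose definable maps $\theta_{ij}(t,\tau)\in\Theta$ that realize (1) for $p^\tau$ on $B$. By (F1), there is a product of open boxes $O\times T'\subset B\times T$ on which all log-odds are analytic in $(x,\tau)$ and the set of crossing triples is constant. Fix at most $K-2$ of these triples that connect all classes.

For each chosen triple, $(u_{ij},u_{jk})$ is an open map of $x$. After shrinking the boxes, it therefore has rank two in $x$ throughout. For each pair in a chosen triple, $(x,\tau)\mapsto(u_{ij}^\tau(x),\tau)$ is then an open map. On a dense open set of $(t,\tau)$, the map $\theta_{ij}$ is analytic and $\partial_\tau\theta_{ij}$ has locally constant rank. Shrink the boxes again so that $(u_{ij}^\tau(x),\tau)$ always lies in this set, for all these pairs.

*Step 3: independent variations.* Write $\partial_\eta$ for the derivative in $\tau$ along $\eta\in\mathbb R^m$. Let $N(\tau)$ be the space of $\eta$ such that $\partial_\eta p^\tau$ vanishes on $O$. Choose $\tau_0\in T'$ at which $\dim N(\tau)$ is least.

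There are finitely many points $x_l\in O$ such that the derivative of $\tau\mapsto(p^\tau(x_l))_l$ at $\tau_0$ has kernel $N(\tau_0)$. For nearby $\tau$, its kernel contains $N(\tau)$ and has dimension at most $\dim N(\tau_0)$. So the kernel equals $N(\tau)$, and the map has constant rank.

If $N(\tau_0)\ne0$, a fiber of this map contains a nonconstant smooth curve. That curve is everywhere tangent to $N$, so $p^\tau|_O$ is constant along it. This contradicts Lemma 2 and the injectivity of $\tau\mapsto p^\tau$. Hence $N(\tau_0)=0$.

*Step 4: the count.* Fix a pair $i,j$ in a chosen triple and a value $t\in u_{ij}^{\tau_0}(O)$. The kernel of $\partial_\tau\theta_{ij}(t,\tau_0)$ has codimension at most $q$. By the constant rank theorem, each $\eta$ in it is tangent to a curve along which $\theta_{ij}(t,\cdot)$ is constant. By (1), the set $\{u_{ij}^\tau=t\}$ does not move along this curve, so $\partial_\eta u_{ij}$ vanishes on it within $O$. Thus, as $\eta$ ranges over $\mathbb R^m$, the restrictions of $\partial_\eta u_{ij}$ to this level set span at most $q$ dimensions.

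For each chosen triple, take local analytic coordinates $(a,b,w)$ with $a=u_{ij}^{\tau_0}$ and $b=u_{jk}^{\tau_0}$. By Lemma 4, the pairs $(\partial_\eta u_{ij},\partial_\eta u_{jk})$ span at most $3q^2$ dimensions on a coordinate box, and hence on $O$ by analyticity. If these pairs vanish for all chosen triples, then $\eta\in N(\tau_0)=0$. Therefore $m\le3(K-2)q^2$.

The statement about analyticity follows from (F1) and (F4). ∎

### Proof of Corollary 1

We use the dimension argument of Sontag (2002). Put $k=2D+1$, and take two models constructed above on the same set $B$. By Lemma 2 and (F4), two distinct functions from these models agree on a subset of $B$ of dimension at most $d-1$. The $k$-tuples in $B^k$ at which some distinct pair agrees therefore form a definable set of dimension at most $2D+k(d-1)<kd$. This set is null, and so is the countable union of all such sets.

If two distinct members of $\mathcal P$ agree at a $k$-tuple, choose $B$ containing the tuple and a point where they differ. The tuple then belongs to this null union.

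Finally, the Bayes rule at the border weight $\pi$ of a point $x$ has a $K$-way tie at $x$. Such a tie forces $p_l(x)\propto1/\pi_l$. ∎

### Proof of Theorem 2

Let $p$ agree on $S$ with a member of $\mathcal M_j$. Representatives of the patterns can be chosen measurably by (F3). Apply (F5) to the sets $\{(x,k,t):h_k(x)\ge t\}$, $h\in\mathcal M_j$. On any $2\nu$ inputs, $\mathcal M_j$ has at most $c_j(2K\nu^2)^D$ rounded patterns. For large $\nu$ this is at most $\nu^{3D}$, so the scheme keeps a function $h^*\in\mathcal M_j$ with the same pattern as $p$.

Let $A_h$ be the subset of $S$ on which the rounded values of $h$ and $p$ differ. The sets $A_h$, $h\in\mathcal M_j$, have at most $\nu^{3D}$ traces on $2\nu$ points. The zero-error Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.7) bounds by $2\nu^{3D}2^{-\nu\varepsilon/2}$ the probability that some $A_h$ with $P_X(A_h)>\varepsilon$ misses $X_1,\dots,X_\nu$. Integrating gives $EP_X(A_{h^*})\le CD\log\nu/\nu$, with $C$ absolute. Writing $\Delta_h=\int\|h-p\|^2dP_X$, we obtain
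$$E\Delta_{h^*}\le K/\nu^2+2CD\log\nu/\nu.\tag{5}$$

Now condition on the first half of the sample. Let $Z_h=\|e_Y-h(X)\|^2-\|e_Y-p(X)\|^2$, and let $\bar Z_h$ be its average over the second half. We have $|Z_h|\le2$, $EZ_h=\Delta_h$ and $EZ_h^2\le8\Delta_h$. Since $e^t\le1+t+t^2$ for $|t|\le1$, it follows that $Ee^{-Z_h/16}\le e^{-\Delta_h/32}$.

There are $N\le\nu^{3D+1}+1$ candidates. By Jensen's inequality,
$$E\max_h(\Delta_h/2-\bar Z_h)\le16\log N/\nu .$$
Since $\bar Z_{\hat p_n}\le\bar Z_{h^*}$, the conditional expectation of $\Delta_{\hat p_n}$ is at most $2\Delta_{h^*}+32\log N/\nu$. Combining this with (5) proves the theorem. ∎

### Proof of Proposition 2

The bumps are nonzero on disjoint open squares, and those of level $j$ have gradients bounded by $1/(4j)$. Hence $u^\sigma$ is $C^1$ and $\|\nabla u^\sigma-(1,0)\|\le1/4$. In Example 1 the log-odds is strictly increasing, so every weighted Bayes rule is linear. In Example 2 the rank is two.

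Consider Example 2 on an open square $(c,c+\delta_j)^2$. With or without its bump, $u_{12}$ takes values in $(c,c+\delta_j)$ there, and $u_{13}$ takes values in $(2c,2c+2\delta_j)$. A weight $\pi$ compares each log-odds with at most one threshold, and each threshold lies in at most one interval of the relevant kind. The function $u_{23}$ has no bumps. So all but two bumps can be deleted without changing the Bayes rule for $\pi$.

Take the scores $\pi_kp_k(x)$, with $p$ built from two bumps of arbitrary position on the diagonal, width and amplitude. This family is definable and $C^\infty$ in $x$, and it has $2+6$ parameters.

For the lower bound we use the standard argument for individual rates (Györfi et al., 2002, Chapter 3). All probabilities are bounded away from zero on the support of $X$. Flipping one sign of level $j$ therefore changes $p^\sigma$ by an amount of order $\delta_j^3/j^2$ in squared $L^2(P_X)$ distance. For $n=8^j$, the Kullback–Leibler divergence between the two sample distributions is $O(j^{-2})$.

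Decode each sign of level $j$ by choosing the alternative closer to $\tilde p_n$ on its interval. Let $\epsilon_j(\sigma)\in[0,1]$ be the expected fraction of errors. Under independent uniform signs, Pinsker's inequality gives $E_\sigma\epsilon_j(\sigma)\ge1/4$ for large $j$. By the reverse Fatou lemma, some $\sigma$ has $\limsup_j\epsilon_j(\sigma)\ge1/4$.

Each error contributes a constant multiple of $\delta_j^3/j^2$ to the loss. For infinitely many $j$, the risk at $n=8^j$ is thus at least a constant multiple of
$$N_j\delta_j^3/j^2\asymp4^{-j}j^{-4}\asymp n^{-2/3}(\log n)^{-4}.\qquad∎$$

### Proof of Proposition 3

The rank is two because $P$ is a local diffeomorphism. A weight $\pi$ specifies up to three straight lines, of the forms $a=t_1$, $b=t_2$ and $a+b=t_3$, one for each pair of classes with positive weights. The Bayes rule of $p^P$ at $x$ is determined by the position of $P^{-1}(x)$ relative to these lines.

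Suppose that $P,\tilde P\in\mathcal A$ agree on the lines. The maps $P_s=(1-s)P+s\tilde P$, $0\le s\le1$, lie in $\mathcal A$ and also agree on them. Whether $P_s^{-1}(x)$ lies on a given line is therefore independent of $s$. By continuity, so is the side on which it lies. Thus $p^P$ and $p^{\tilde P}$ have the same Bayes rule for $\pi$.

Let $\theta$ list $\pi_1,\pi_2$ and the coefficients of the restrictions of $P$ to the lines, with zeros for absent lines. This takes $2+3\cdot2(r+1)=6r+8$ numbers. By (F3), choose definably a map $P_\theta\in\mathcal A$ with these restrictions. The scores $f_k(x;\theta)=\pi_kp_k^{P_\theta}(x)$ form a tame family that fully realizes every $p^P$.

The set $\mathcal A$ is open and has dimension $(r+1)(r+2)\ge q^2/36$. The restriction of $p^P$ to a square determines $P$. By (F4), a model with fewer than $(r+1)(r+2)$ parameters accounts for only a null subset of $\mathcal A$, so countably many such models do not suffice. ∎
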